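\documentclass[letterpaper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Elastic Net Oracle Inequality\\ for Convex Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a half-page proof of the oracle inequality of Caner and Kock for the elastic net with a convex loss function and a non-linear target. The original proof distinguishes two cases and is run twice, first to localize the estimator and then to bound its error. We examine only the point between the oracle and the estimator at which the error would reach the claimed bound. This removes both the case distinction and the second run. The result is also slightly stronger: the required penalty level is halved, and the $\ell_2$-error is controlled on all coordinates. Finally, we derive the high probability version of the inequality from first principles.
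\end{abstract}

\section{Introduction}
Models with more parameters than observations are commonly estimated by adding a penalty to the empirical risk. Two standard choices are the Lasso of \citet{tib96} and the elastic net of \citet{zh05}. An oracle inequality compares such an estimator with the best tradeoff between sparsity and quality of approximation. For the Lasso with quadratic loss, see \citet{btw07} and \citet{brt09}. General convex loss functions were treated by \citet{vdg08} and in Theorem 6.4 of \citet{bvdg11}. \citet{ck13} extended the latter theorem to the elastic net, and their main result is our subject.\footnote{All references to their paper, including theorem numbers, are to the arXiv version of December 2013.}

The only proof of that result known to us is the original one. Like the proofs for the Lasso in \citet{bvdg11} and \citet{vdg12}, it splits into cases because the restricted eigenvalue condition is only available on a cone. It also needs a preliminary run to place the estimator in the neighborhood where the assumptions apply. Another approach, due to \citet{vdg16} and extended by \citet{evdg18}, starts from first order conditions. It gives sharp inequalities for norm penalties, but uses derivatives of the risk and a margin condition at pairs of points. Neither is available here.

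A third approach uses convexity to pass to the boundary of a neighborhood, as in \citet{hp93} and \citet{nrwy12}. The closest instances are \citet{cll20}, for norm penalties, and \citet{chinot19}, who covers the elastic net with bounds that depend on the size of the oracle instead of its sparsity. Their neighborhood is the intersection of two balls, so its boundary has two parts that need different arguments. We use the same classical device, with the neighborhood defined by the very inequality to be proved. Its whole boundary can be handled by one computation. Specifically, we
\begin{enumerate}
\item prove Theorem 1 of \citet{ck13}, with the same right hand side, without cases, repetition or auxiliary lemmas;
\item weaken their condition $\lambda_1\geq 8\lambda_0$ to $\lambda_1\geq 4\lambda_0$, and bound the full $\ell_2$-error in place of its restriction to the support of the oracle;
\item recover the high probability form of the inequality, their Theorem 3, without quoting a concentration inequality for empirical processes.
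\end{enumerate}

The individual ingredients are not new. Adding the $\ell_1$-error to both sides of a basic inequality appears in \citet{btw07}, and pairing the margin condition with its convex conjugate appears in \citet{vdg08}. Level sets of excess risk plus penalty are used by \citet{vdgw15}, with the penalty evaluated at the parameter and not at the estimation error. Item 3 is a standard combination of symmetrization and the contraction principle of \citet{lt91}. Our contribution is the choice of level set, together with the observation that any of its boundary points that competes with the oracle automatically lies in the cone.

Section \ref{setup} fixes the notation and assumptions. Section \ref{oracle} states the results and compares the two proofs, and Section \ref{conc} concludes. All proofs are in the Appendix.

\section{Setup and notation}\label{setup}
We work in the framework of \citet{ck13}. The observations are $Z_i=(X_i,Y_i)\in\mathcal{X}\times\mathcal{Y}$, $i=1,\dots,n$. Let $\mathbf{F}$ be a vector space of real functions on $\mathcal{X}$ with a norm $\|\cdot\|$. Each $f\in\mathbf{F}$ has a real valued loss $\rho_f$, with $\rho_f(Z_i)$ integrable. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual norms on $\mathbb{R}^p$ and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal{X}$. For $S\subseteq\{1,\dots,p\}$, the vector $\beta_S$ agrees with $\beta$ on $S$ and is zero on the complement $S^c$.

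\medskip
\noindent\textbf{Assumption 0.} \textit{The $Z_i$ are independent, and $\rho_f(z)$ is convex in $f$ for every $z$.}
\medskip

The empirical and population risks are
\[
P_n\rho_f=\frac1n\sum_{i=1}^n\rho_f(Z_i),\qquad P\rho_f=\frac1n\sum_{i=1}^nE\rho_f(Z_i).
\]
The target $f^0$ minimizes $P\rho_f$ over $\mathbf{F}$, so the excess risk $\Xi(f)=P\rho_f-P\rho_{f^0}$ is non-negative and convex. Given $\psi_1,\dots,\psi_p\in\mathbf{F}$ and $\beta\in\mathbb{R}^p$, put
\[
f_\beta=\sum_{j=1}^p\beta_j\psi_j,\qquad V_n(\beta)=P_n\rho_{f_\beta}-P\rho_{f_\beta}.
\]
The target need not be of the form $f_\beta$.

\subsection{The elastic net}
Fix a convex set $\Phi\subseteq\mathbb{R}^p$ and constants $\lambda_1>0$, $\lambda_2\geq0$. The penalty is
\[
J(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2 .
\]
Let $\hat\beta$ be any minimizer over $\Phi$ of the convex function $P_n\rho_{f_\beta}+J(\beta)$, and let $\hat f=f_{\hat\beta}$.

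\subsection{Assumptions}
The estimator is compared with a non-random vector $\beta^*\in\Phi$, called the oracle. Its support is $S^*$, and we put $s^*=|S^*|$ and $f^*=f_{\beta^*}$. For a fixed $\eta>0$, let $\mathbf{F}_{\text{local}}=\{f\in\mathbf{F}:\|f-f^0\|_\infty\leq\eta\}$.

\medskip
\noindent\textbf{Definition.} \textit{Let $G$ be strictly convex on $[0,\infty)$ and vanish at $0$. The \textbf{margin condition} requires $\Xi(f)\geq G(\|f-f^0\|)$ for all $f\in\mathbf{F}_{\mathrm{local}}$. The \textbf{convex conjugate} of $G$ is the non-negative function $H(v)=\sup_{u\geq0}\{uv-G(u)\}$, $v\geq0$.}

\medskip
\noindent\textbf{Definition.} \textit{Let $L_n=3(\sqrt{s^*}+2\lambda_2\|\beta^*\|_2/\lambda_1)$. The \textbf{adaptive restricted eigenvalue condition} holds with constant $\phi_*>0$ if}\footnote{This is the form used in the proof of \citet{ck13}. In their definition, $L_n$ is written with the variable of minimization in place of $\beta^*$. That reading implies ours. The two coincide when $\lambda_2=0$. When $\lambda_2>0$, every $\delta$ with $\delta_{S^*}\neq0$ has a large multiple satisfying their constraint, and $\|f_\delta\|/\|\delta_{S^*}\|_2$ is scale invariant.}
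\[
\phi_*\|\delta_{S^*}\|_2\leq\|f_\delta\|\quad\text{\textit{for all} }\delta\in\mathbb{R}^p\text{ \textit{with} }\|\delta_{(S^*)^c}\|_1\leq L_n\|\delta_{S^*}\|_2 .
\]

For a constant $\lambda_0>0$, define
\[
v^*=\frac{4\lambda_1\sqrt{s^*}+4\lambda_2\|\beta^*\|_2}{\phi_*},\qquad
\Delta^*=\frac32\,\Xi(f^*)+H(v^*),\qquad M^*=\frac{\Delta^*}{\lambda_0}.
\]
We take $0<\Delta^*<\infty$; see remark 3 below. The relevant neighborhood of the oracle, and the event on which the empirical process is small there, are
\[
B=\{\beta\in\Phi:\|\beta-\beta^*\|_1\leq M^*\},\qquad
\tau=\Big\{\sup_{\beta\in B}|V_n(\beta)-V_n(\beta^*)|\leq\Delta^*\Big\}.
\]

\noindent\textbf{Assumption 1.} \textit{The margin condition holds with the function $G$.}

\smallskip
\noindent\textbf{Assumption 2.} \textit{$f_\beta\in\mathbf{F}_{\mathrm{local}}$ for every $\beta\in B$, and so in particular for $\beta=\beta^*$.}

\smallskip
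\noindent\textbf{Assumption 3.} \textit{The adaptive restricted eigenvalue condition holds with constant $\phi_*>0$.}

\section{An Oracle Inequality}\label{oracle}
The first theorem is deterministic: it holds for every sample in $\tau$. The probability of this event is bounded afterwards.

\begin{thm}\label{thm1}
Let Assumptions 0--3 hold and let $\lambda_1\geq4\lambda_0$. On $\tau$,
\[
\Xi(\hat f)+\lambda_1\|\hat\beta-\beta^*\|_1+\lambda_2\|\hat\beta-\beta^*\|_2^2
\leq4\Delta^*
=6\,\Xi(f^*)+4H\left(\frac{4\lambda_1\sqrt{s^*}+4\lambda_2\|\beta^*\|_2}{\phi_*}\right).
\]
\end{thm}

Three remarks relate this statement and its proof to the original.

\medskip
1. Theorem \ref{thm1} contains Theorem 1 of \citet{ck13}. They assume $\lambda_1\geq8\lambda_0$ and have the smaller term $\lambda_2\|(\hat\beta-\beta^*)_{S^*}\|_2^2$ on the left. They choose $\beta^*$ to minimize $\Delta^*$ over a family of supports, whereas any choice is allowed here. We have also intersected their $\ell_1$-ball with $\Phi$, which can only enlarge $\tau$ and weaken Assumption 2.

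\medskip
2. The original proof works with $\tilde\beta=\beta^*+t(\hat\beta-\beta^*)$ for $t=M^*/(M^*+\|\hat\beta-\beta^*\|_1)$. It treats separately the cases of a large and a small error on $S^*$, since only the former leads to the cone. In each case it shows $\|\tilde\beta-\beta^*\|_1\leq M^*/2$, infers $\|\hat\beta-\beta^*\|_1\leq M^*$, and starts again with $\hat\beta$ in place of $\tilde\beta$. This takes nearly thirty numbered displays.

We suppose instead that the theorem fails, and take the point of the same segment where its left hand side \emph{equals} $4\Delta^*$. The equality is used in both directions. As an upper bound, it places the point in $B$, so the estimator itself never has to be localized. As a lower bound, it forces a large error on $S^*$, so the second case never occurs. The radius $M^*/2$ plays no role, which is why $4\lambda_0$ suffices. The convexity of $G$ is not used either.

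\medskip
3. We have made explicit two requirements, $\beta^*\in\Phi$ and $\Delta^*>0$, that are tacit in the original proof. That proof compares the objective function at $\hat\beta$ and $\beta^*$, and it divides by $M^*$. Neither requirement can be dropped from the original statement. To see this, take quadratic loss, $Y_i\sim N(\mu,1)$, $p=1$, $\psi_1\equiv1$, and let $\mathbf{F}$ be the constants, normed by absolute value. Then $G(u)=u^2$ works for every $\eta$.

If $\mu=0$ and $\Phi=\mathbb{R}$, the oracle $\beta^*=0$ has $\Delta^*=0$ and $\tau$ is the sure event, yet $\hat\beta\neq0$ whenever the sample mean satisfies $2|\bar Y|>\lambda_1$. If $\mu=1$ and $\Phi=\{0\}$, then $\Xi(\hat f)=1$ for every sample. An oracle chosen over all of $\mathbb{R}$ has $P(\tau)>0$ and $4\Delta^*\leq16(\lambda_1+\lambda_2)^2$, which is less than one for small penalties. Finally, when $\Delta^*=\infty$ there is nothing to prove.

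\medskip
To bound the probability of $\tau$, suppose that $\rho_f(x,y)=\gamma(y,f(x))+c(f)$ with $c(f)$ non-random, and that there are constants $D,K>0$ with
\begin{align}
|\gamma(y,f_\beta(x))-\gamma(y,f_{\tilde\beta}(x))|&\leq D|f_\beta(x)-f_{\tilde\beta}(x)|
\quad\text{for all }x,y\text{ and all }\beta,\tilde\beta\in\Phi,\label{lip}\\
\max_{1\leq j\leq p}\|\psi_j\|_\infty&\leq K.\label{bdd}
\end{align}

\begin{thm}\label{thm2}
Under Assumption 0, (\ref{lip}) and (\ref{bdd}),
\[
P(\tau)\geq1-4p\exp\left(-\frac{n\lambda_0^2}{8D^2K^2}\right).
\]
In particular, $P(\tau)\geq1-1/p$ if $p\geq2$ and $\lambda_0=dD\sqrt{\log(p)/n}$ with $d\geq6K$.
\end{thm}

\citet{ck13} deduce the corresponding statement, with an unspecified $d$ that also depends on $K$, from Theorem 14.5 of \citet{bvdg11}. They assume in addition that $\log(p)\leq n$ and that the second moments of the $\psi_j$ are normalized. The bound they quote can give a smaller numerical value of $\lambda_0$ when $K$ is large, but their statement does not require it. Since (\ref{lip}) concerns only $\Phi$, so does the supremum in $\tau$. If (\ref{lip}) holds on the whole $\ell_1$-ball, our proof applies unchanged to the supremum over that ball.

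The two theorems together contain Theorem 3 of \citet{ck13}.

\begin{thm}\label{thm3}
Let $p\geq2$, $\lambda_0=dD\sqrt{\log(p)/n}$ with $d\geq6K$, and $\lambda_1\geq4\lambda_0$. Under Assumptions 0--3, (\ref{lip}) and (\ref{bdd}), the inequality in Theorem \ref{thm1} holds with probability at least $1-1/p$.
\end{thm}

\section{Conclusion}\label{conc}
The oracle inequality for the elastic net follows from examining the single point at which it would begin to fail. There the optimality of the estimator bounds the error on the support of the oracle from below, the margin condition bounds it from above, and the two bounds are incompatible. The same choice of point may shorten proofs for other convex penalties that are currently handled by localization and a case distinction.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $S=S^*$ and $\Xi^*=\Xi(f^*)$, and note that $\Xi^*\leq\Delta^*$. Suppose that the inequality fails for a sample in $\tau$. The function $\beta\mapsto\Xi(f_\beta)+J(\beta-\beta^*)$ is convex on $\mathbb{R}^p$, hence continuous. It is below $4\Delta^*$ at $\beta^*$ and above $4\Delta^*$ at $\hat\beta$. So the segment between them contains a point $\beta=\beta^*+\delta$, $\delta\neq0$, with
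\begin{equation}
\Xi(f_\beta)+J(\delta)=4\Delta^*.\label{level}
\end{equation}
In particular $\Xi(f_\beta)<4\Delta^*$, and $\beta\in B$ because $\|\delta\|_1\leq4\Delta^*/\lambda_1\leq M^*$.

Put $T=\lambda_1\|\delta_S\|_1+\lambda_2\|\beta^*\|_2\|\delta_S\|_2$. As $\beta^*$ vanishes off $S$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}
J(\beta^*)+J(\delta)-J(\beta)
=\lambda_1\sum_{j\in S}\big(|\beta_j^*|+|\delta_j|-|\beta_j^*+\delta_j|\big)-2\lambda_2\sum_{j\in S}\beta_j^*\delta_j\leq2T.\label{pen}
\end{equation}
By convexity and the optimality of $\hat\beta$, the penalized empirical risk is no larger at $\beta$ than at $\beta^*$. On $\tau$ this implies $\Xi(f_\beta)+J(\beta)\leq\Xi^*+J(\beta^*)+\Delta^*$. Adding (\ref{pen}) and using (\ref{level}), we get $4\Delta^*\leq\Xi^*+\Delta^*+2T$, that is,
\begin{equation}
4T\geq6\Delta^*-2\Xi^*.\label{lower}
\end{equation}

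Hence $\lambda_1\|\delta\|_1\leq4\Delta^*\leq4T$. Subtracting $\lambda_1\|\delta_S\|_1$ and using $\|\delta_S\|_1\leq\sqrt{s^*}\|\delta_S\|_2$ gives
\[
\lambda_1\|\delta_{S^c}\|_1\leq\big(3\lambda_1\sqrt{s^*}+4\lambda_2\|\beta^*\|_2\big)\|\delta_S\|_2\leq\lambda_1L_n\|\delta_S\|_2 .
\]
Assumption 3 therefore applies, and $4T\leq v^*\phi_*\|\delta_S\|_2\leq v^*\|f_\beta-f^*\|$. By Assumptions 1 and 2 and the definition of $H$, both $f=f_\beta$ and $f=f^*$ satisfy $v^*\|f-f^0\|\leq\Xi(f)+H(v^*)$. Since $\Xi(f_\beta)<4\Delta^*$ and $2H(v^*)=2\Delta^*-3\Xi^*$,
\[
4T\leq v^*\|f_\beta-f^0\|+v^*\|f^*-f^0\|\leq\Xi(f_\beta)+\Xi^*+2H(v^*)<6\Delta^*-2\Xi^*.
\]
This contradicts (\ref{lower}).
\end{proof}

The rest of the Appendix concerns only the probability of $\tau$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of all other variables. The following lemma is a one-sided form of the contraction principle, Theorem 4.12 in \citet{lt91}. We include a proof, which like theirs treats one sign at a time.

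\begin{lemma}\label{contr}
Let $g_i,u_i$, $i=1,\dots,n$, be bounded non-random real functions on $B$ such that $|g_i(\beta)|\leq|u_i(\beta)|$ and $|g_i(\beta)-g_i(\tilde\beta)|\leq|u_i(\beta)-u_i(\tilde\beta)|$ for all $\beta,\tilde\beta\in B$. Then
\[
E\exp\Big(\sup_B\sum_i\varepsilon_ig_i\Big)\leq E\exp\Big(\sup_B\sum_i\varepsilon_iu_i\Big).
\]
\end{lemma}

\begin{proof}
We replace $g_i$ by $u_i$ for one index at a time. Condition on the other signs, let $h$ be the sum of the other terms, and put $a_\pm=\sup_B(h\pm g_i)$. The conditional expectation is $(e^{a_+}+e^{a_-})/2=(e^m+e^{\sigma-m})/2$, where
\[
m=\max(a_+,a_-)=\sup_B\,(h+|g_i|),\qquad
\sigma=a_++a_-=\sup_{\beta,\tilde\beta\in B}\big(h(\beta)+h(\tilde\beta)+|g_i(\beta)-g_i(\tilde\beta)|\big).
\]
The replacement decreases neither $m$ nor $\sigma$. The expression $e^m+e^{\sigma-m}$ is non-decreasing in $m$ for $m\geq\sigma/2$, and it is increasing in $\sigma$. Raising first $m$ and then $\sigma$ proves the claim.
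\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For $\beta\in B$ put
\[
g_i(\beta)=\frac{\gamma(Y_i,f_\beta(X_i))-\gamma(Y_i,f^*(X_i))}{DKM^*},\qquad
u_i(\beta)=\frac{f_\beta(X_i)-f^*(X_i)}{KM^*}.
\]
Given the sample, these functions satisfy the conditions of Lemma \ref{contr} by (\ref{lip}) and (\ref{bdd}). They are continuous in $\beta$, so the suprema below are measurable. Let $W_\pm=\sup_B\pm\sum_i(g_i-Eg_i)$ and $r=\lambda_0/(DK)$. The constants $c(f)$ cancel in $V_n$, so $\tau=\{\max(W_+,W_-)\leq nr\}$.

Let $g_i'$ be defined like $g_i$ from an independent copy of the sample. For $t>0$,
\[
Ee^{tW_\pm}\leq E\exp\Big(t\sup_B\sum_i\varepsilon_i(g_i-g_i')\Big)
\leq E\exp\Big(2t\sup_B\sum_i\varepsilon_ig_i\Big)
\leq E\exp\Big(2t\sup_B\sum_i\varepsilon_iu_i\Big).
\]
The first step uses Jensen's inequality and the fact that the processes $g_i-g_i'$ are independent and symmetric. The second bounds the supremum by a sum of two identically distributed suprema and applies the Cauchy--Schwarz inequality. The third is Lemma \ref{contr}, conditionally on the sample.

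Since $\|\beta-\beta^*\|_1\leq M^*$ on $B$, we have $\sup_B\sum_i\varepsilon_iu_i\leq\max_j|\sum_i\varepsilon_i\psi_j(X_i)|/K$. Bounding the maximum of the resulting $2p$ exponentials by their sum, and using $\cosh x\leq e^{x^2/2}$, we obtain
\[
Ee^{tW_\pm}\leq2\sum_{j=1}^pE\prod_{i=1}^n\cosh\big(2t\psi_j(X_i)/K\big)\leq2p\,e^{2nt^2}.
\]
Markov's inequality with $t=r/4$ gives $P(\tau^c)\leq4p\,e^{2nt^2-ntr}=4p\,e^{-nr^2/8}$, which is the first claim. Under the conditions of the second claim, $nr^2/8\geq4\log(p)$, so $P(\tau^c)\leq4p^{-3}\leq1/p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Theorem \ref{thm2} gives $P(\tau)\geq1-1/p$, and Theorem \ref{thm1} applies on $\tau$.
\end{proof}

\end{document}
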